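# When Is Limited Information Enough? Scouts for Coverage Control in Planar Environments, and a Barrier in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that observes only its Voronoi cell may be unable to tell that an allocation is poor, because a valuable area can be split among many cells. We ask whether the agents can position themselves so that this cannot happen. We assume that the map and the positions are common knowledge, and that agents may stay idle.

In planar environments, and in all environments that exclude a fixed minor, the answer is yes. Using a small fraction of the $n$ agents as *scouts* ensures that every vacant location affects only $O(\log n)$ cells. This gives a convergent algorithm whose stable states are within a factor $1+\varepsilon$ of optimal. Stability is checked by connected coalitions of $O_\varepsilon(\log n)$ agents that share $O(n)$ numbers.

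In three-dimensional grids with obstacles the answer is no. For fixed $k<n$ and suitable arbitrarily large environments with $m$ locations, no test by coalitions of $k$ agents guarantees a ratio below $n/k$, even with $m^{1/21}$ shared bits. This bound is tight up to an additive 1.

## 1 Introduction

In coverage control, $n$ agents choose locations so as to be close to the valuable points of an environment. Each agent usually observes only its Voronoi cell. Marden [13] showed that equilibria under such information can be a factor $n$ from optimal. He also showed that, on a line, cooperation between neighbors and a broadcast of the minimum utility restore a factor 2.

Iwase, Beynier, Bredeche, Maudet and Marden [9] carry this scheme to arbitrary graphs. Their algorithm stops when neighboring pairs can neither improve their joint territory nor make good use of a third agent, and they state a ratio of 2. That guarantee does not hold: Example 1 gives a terminal state with ratio at least $n/2$ in a planar grid. In the example the cells cut every valuable area into thin slices, and no pair sees enough of any area to want it.

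This failure suggests a question. The agents' positions determine both what they cover and what they know. **Can a team give up a little coverage to stand where it can verify that its coverage is good?**

Earlier approaches do not address this trade-off. The pairwise gossip algorithm of Durham et al. [6] converges but comes with no approximation ratio. Sadeghi et al. [14] obtain a constant ratio for a cost-minimization version. However, their neighborhoods may contain the whole team, and their messages list a value for every location of a cell. With full information, local search gives approximation schemes for planar clustering and coverage problems [2, 5]. Our difficulty is that a small coalition may be unable to evaluate even one swap.

We give three results.

1. In any environment excluding a fixed minor, adding a fraction $\delta$ of scouts makes the effect of every vacant location visible to $O(1/\delta+\log n)$ connected agents (Theorem 2).
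2. In these environments, coalitions of size $O_\varepsilon(\log n)$ can reach and verify ratio $1+\varepsilon$ (Theorem 1). Single agents can reach and verify ratio $O(\log n)$ (Theorem 3).
3. In a building with two floors, no positioning strategy and no short message lets coalitions of size $k$ verify a ratio below $n/k$ (Theorem 4).

Several ingredients come from earlier work. Chazelle et al. [3] add sites to simplify Euclidean Delaunay triangulations. Our sampling step follows the stable lotteries of Cheng et al. [4]. Zhou, Cao and Zhang [16] combine multiplicative weights with the sparsity of Delaunay graphs to bound an expected load in online hitting set, whereas we need one placement that works for all locations at once. Our exchange argument adapts that of [5].

Section 2 gives the model, Section 3 the algorithm, and Section 4 the lower bound. The longer proofs are in the appendices.

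## 2 Model

### 2.1 Coverage Problems

The environment is a connected graph on a set $C$ of $m$ locations, with shortest-path distance $|a-b|$. Location $c$ has weight $v_c\ge0$, and $g:\mathbb R_+\to\mathbb R_+$ is non-increasing. For $X\subseteq C$ let
$$g_X(c)=\max_{x\in X}g(|x-c|),\qquad G(X)=\sum_{c\in C}v_c\,g_X(c),$$
with $g_\emptyset=0$. The function $G$ is monotone and submodular.

There are $n$ agents, where $2\le n\le m$. An *allocation* is a nonempty set of at most $n$ locations, and OPT is the largest value of an allocation. We identify agents with their locations. Unlike [9], we allow agents to be idle. An idle agent covers and observes nothing.

### 2.2 Voronoi-Based Information

Fix an order on $C$ for breaking ties. Write $a\prec_c b$ if $a$ is closer to $c$ than $b$ is, or is equally close and earlier in that order. In an allocation $X$, the $\prec_c$-first agent *owns* $c$.

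The cell $\mathcal V_x(X)$ is the set of locations that $x$ owns, and the utility $u_x$ is that cell's contribution to $G(X)$. Thus $\sum_xu_x=G(X)$ and $G(X\setminus\{x\})\ge G(X)-u_x$.

The *neighborhood graph* $H(X)$ joins agents whose cells are adjacent. A coalition $T\subseteq X$ is *connected* if it is connected in $H(X)$. Its *territory* is the union of its cells.

### 2.3 Stopping Rules

The graph, $g$, $n$ and the positions are common knowledge. Only the weights are local information. A *state* is an allocation $Y$ together with a message that all agents can read.

A **$k$-rule** gives a test to each coalition of at most $k$ agents. The test may be any function of the common knowledge, the message, and the weights in the coalition's territory. In a **neighborhood $k$-rule**, only connected coalitions have tests. A state is *stable* if all tests pass. The rule has **ratio $\rho$** if, for every choice of weights:

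- some state is stable, and
- every stable state satisfies $\mathrm{OPT}\le\rho\,G(Y)$.

As in proof labeling schemes [10], the message is not trusted. Hence, if the weights change and a resting allocation loses its guarantee, some coalition notices.

On Voronoi partitions, the terminal condition $Z_4$ of [9] is a neighborhood 2-rule. That paper also allows other partitions. We do not, since otherwise one agent could simply be handed the entire environment.

**Example 1.** Let $n\ge5$ and $D=5n$. Take the subgraph of $\mathbb Z^2$ induced by the lanes $\{0,\dots,nD\}\times\{2i\}$ and the rungs $\{jD\}\times\{2,\dots,2n\}$, for $1\le i,j\le n$. Let $g$ equal 1 up to distance $2n$ and 0 beyond. The left end of each lane has weight 2, each crossing of a lane and a rung has weight 1, and all other weights are 0.

Place the agents at the left ends. Each owns its lane and has utility 2. No location covers weight more than 2 within the territory of a pair. So every pair is optimally placed in its territory, and an extra agent would add at most $2=u_{\min}$ there. This is a state of $Z_4$, and the algorithm of [9] stops immediately. Yet $G=2n$, while placing one agent on each rung gives $n^2$.

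The gap in [9] is the last line of the proof of its Lemma 4. That line equates a new agent's best gain in the whole environment with its best gain in the territory of a pair.

## 3 A Scouting Algorithm

### 3.1 Key Notions

Throughout this section the environment has no $K_h$ minor. Planar graphs, including two-dimensional grids with obstacles, satisfy this with $h=5$. Our main result is the following.

**Theorem 1 (Convergence with a near-optimal guarantee).** *For $0<\varepsilon\le1$, every $K_h$-minor-free environment has a neighborhood $k$-rule of ratio $1+\varepsilon$, where*
$$k=O_h(\varepsilon^{-5}+\varepsilon^{-2}\log n).$$
*Its message consists of $O(n)$ locations and numbers. Algorithm 1 reaches a stable state from any initial allocation.*

A location $o$ *disturbs* an agent $y\in Y$ if $|o-c|<|y-c|$ for some $c\in\mathcal V_y(Y)$. Let $T(o,Y)$ be the set of agents that $o$ disturbs. Together, these agents can compute the gain from occupying $o$. Define the *fragmentation index*
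$$\kappa(Y)=\max_{o\in C}|T(o,Y)|.$$
It does not depend on the weights or on $g$.

**Theorem 2 (Scouts).** *For every $h$ there is a constant $\kappa_h\ge1$ with the following property. In a $K_h$-minor-free environment, for every nonempty $X\subseteq C$ and $0<\delta\le1$, there is a set $Y\supseteq X$ with*
$$|Y|\le(1+\delta)|X|\qquad\text{and}\qquad\kappa(Y)\le\kappa_h\,(1/\delta+\log_2|X|).$$

We call the members of $Y\setminus X$ *scouts*. In the proof (Appendix A), a first layer of scouts ensures that each location disturbs few members of $X$. A smaller second layer does the same for the first, and so on.

**Example 2** (Example 1, continued). A location on a rung disturbs all $n$ agents. A single scout on the first rung would own every rung and see all the missed weight.

### 3.2 High-Level Description of the Algorithm

Let $d\ge1$ bound the average degree of $K_h$-minor-free graphs [11]. Set
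$$\eta=\frac{\varepsilon}{32},\quad\gamma=\frac{\eta^2}{400d},\quad\delta=\frac{\eta\gamma}{16},\quad n_0=\lfloor(1-2\eta)n\rfloor,\quad K=\kappa_h\Big(\frac1\delta+\log_2n\Big).$$
Let $r=O_h(\eta^{-2})$ be the positive integer fixed in Appendix C, and let $k=\lfloor rK\rfloor$.

If $\gamma n<r$, then $n\le k$. The whole team is then a connected coalition, which computes an optimum and tests for optimality. From now on assume $\gamma n\ge r$. In particular, $n_0\ge(1-3\eta)n\ge n/2$.

Any physical move may spoil the fragmentation bound. The agents therefore stay in place while they record a *batch* $(A^*,B^*)$ of planned departures and arrivals. Put $W=Y\cup B^*$. An agent of $Y$ is *free* if it has degree at most $d/\eta$ in $H(Y)$ and is neither in $A^*$ nor adjacent to $A^*$. Let $L$ be the set of free agents.

A *move* is a pair $(A,B)$ with $A\subseteq L$, $B\subseteq C\setminus W$ and $|A|+|B|\le r$. Its coalition is
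$$T(A,B)=A\cup\bigcup_{o\in B}T(o,Y).$$
This coalition has at most $k$ members when $\kappa(Y)\le K$. Given the mean utility $\bar u=G(Y)/n$ and a price $p\in[0,4]$ for an agent, the *profit* of the move is
$$\pi(A,B)=G\big((W\setminus A)\cup B\big)-G(W)-\bar u\,\big[\,p(|B|-|A|)+\eta(|A|+|B|)\,\big].$$
Lemma 3 shows that the coalition of a move can compute its profit.

**Algorithm 1** (input: an allocation $X$).

1. While $|X|<n_0$, add any vacant location to $X$. While $|X|>n_0+\eta n$, remove an agent of least utility.
2. Deploy scouts by Theorem 2, obtaining $Y$. Share $\bar u$. Set $p=4(|X|-n_0)/(\eta n)$ and $A^*=B^*=\emptyset$.
3. If no move with a connected coalition has positive profit, **stop** at $Y$. Otherwise add one such move to the batch, update $W$ and $L$, and share $G(W)$.
4. **(Step a)** If $G(W)>(1+\eta)G(Y)$, set $X\leftarrow W$ and go to line 1.
5. **(Step b)** If $|A^*|+|B^*|>\gamma n$, set $X\leftarrow W\setminus A^*$ and go to line 1.
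6. Go to line 3.

A batch never has more than $\gamma n+r\le2\gamma n$ members. Hence $|W|\le n_0+(\eta+\delta+2\gamma)n\le n$, and the agents always suffice.

The message of the stopping rule lists $p$, $L$, $B^*$, and each cell's contribution to $G(Y)$ and to $G(W)$. Each agent checks its own two contributions. The remaining tests are:

- **(S1)** $0\le p\le4$, $L\subseteq Y$, $|L|\ge(1-5\eta)n$, $|B^*|\le n$ and $\kappa(Y)\le K$.
- **(S2)** $G(W)\le(1+\eta)G(Y)$.
- **(S3)** No move with a connected coalition has positive profit.

Appendix B proves convergence by showing that every executed batch increases the potential
$$\phi(X)=\ln G(X)-\frac2\eta\Big(\frac{|X|-n_0}{n}\Big)^2.$$
Appendix C proves the ratio by splitting the difference between $W$ and an optimum into moves.

### 3.3 Special Case: No Coalitions

Scouts help even when every agent performs its test alone.

**Theorem 3.** *Every $K_h$-minor-free environment has a 1-rule of ratio $O_h(\log n)$ whose message is the list of utilities.*

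*Proof.* Let $n'=\lfloor n/2\rfloor$ and $K_1=\kappa_h(1+\log_2n)$. Each agent checks its listed utility and that $\kappa(Y)\le K_1$. It also checks that no location would raise the value of its cell by more than $G(Y)/n'$. In a stable state every location therefore has total gain at most $K_1G(Y)/n'$. Submodularity gives $\mathrm{OPT}\le(1+3K_1)G(Y)$.

To reach a stable state, start with $|X|=n'$ and deploy scouts with $\delta=1$. Suppose an agent objects because of a location $o$. By submodularity, adding $o$ to $X$ gains more than $G(X)/n'$. Withdraw the scouts, and replace an agent of least utility in $X$ by $o$. This strictly increases $G(X)$, so repeating the procedure ends in a stable state. ∎

### 3.4 Communication Requirements

Outside the coalitions, Algorithm 1 shares only positions, planned moves, the minimum utility, and the sums $G(Y)$ and $G(W)$. When the weights and $g$ take values in $\{0,1\}$, the final message has $O(n\log m)$ bits.

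Let $G_0$ be the value of $X$ after the first execution of line 1. If $G_0>0$, Appendix B bounds the number of executed batches by $O_h(\varepsilon^{-3}(1+\ln(\mathrm{OPT}/G_0)))$. Each search for a move examines $m^{O(r)}$ candidates. For fixed $h$, the scouts can be computed from the map and $X$ in expected polynomial time.

## 4 Three-Dimensional Environments

The next theorem covers every way of placing agents, scouts included. It also allows coalitions that are not connected.

**Theorem 4.** *Fix $1\le k<n$.*

*(i) For arbitrarily large $m$, there are a connected induced subgraph of $\mathbb Z^2\times\{0,1,2\}$ with $m$ locations and a $\{0,1\}$-valued $g$ for which no $k$-rule with messages of at most $m^{1/21}$ bits has ratio below $n/k$. This holds even for weights in $\{0,1\}$.*

*(ii) Every environment has a $k$-rule of ratio $1+n/k$ whose message is the list of utilities.*

For (ii), each agent checks its listed utility. Each coalition checks that no location would gain more than $G(Y)/n$ in its territory. Averaging over coalitions shows that every location then has total gain at most $G(Y)/k$. Submodularity gives the ratio. An optimum with $n$ agents passes these tests, since a location with gain above $G(Y)/n$ could profitably replace an agent of least utility.

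Part (i) is proved in Appendix D. The environment there has many blocks that resemble Example 1. Wherever a useful allocation stands, some block has its lanes owned by different agents. Verifying that this block hides nothing is a set disjointness problem.

## 5 Conclusion

Whether Voronoi information suffices depends on the environment and on where the agents stand. With an excluded minor, a few scouts let logarithmic coalitions verify near-optimal coverage. With two floors and short messages, a constant ratio can require coalitions that contain a constant fraction of the team.

Three questions remain. We do not know whether the term $\log n$ in Theorem 2 is necessary; removing it would make the coalition size in Theorem 1 independent of $n$. Our scouts use the whole map, and a local placement procedure would be more practical. Finally, the environments in Theorem 4 are very large compared with $n$, and smaller ones may exist.

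## A Proof of Theorem 2

The first lemma is standard and holds for every tie-breaking order.

**Lemma 1.** *$H(X)$ is a connected minor of the environment. For every $c$, each agent other than the owner of $c$ has a neighbor that precedes it under $\prec_c$. Hence every initial segment of $X$ under $\prec_c$ is connected.*

*Proof.* Let $q$ lie on a shortest path from $x$ to $c$. By the triangle inequality, $x'\prec_qx$ implies $x'\prec_cx$. So if $x$ owns $c$, it owns the whole path. Cells are therefore connected, and contracting them gives $H(X)$. If $x$ does not own $c$, the first vertex of the path outside its cell belongs to the required neighbor. ∎

We use Theorem 2 of [1]. It gives a constant $\beta=\beta(h)\ge1$ such that any family of balls in a $K_h$-minor-free graph with at most $\nu$ pairwise disjoint members can be hit by at most $\beta\nu$ vertices. The radii may differ, and the hitting set can be found efficiently.

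**Lemma 2 (One layer).** *Let $X\ne\emptyset$ and $0<\theta\le1$. There is a set $S$ with $|S|\le\theta|X|$ such that*
$$|T(o,Y)\cap X|\le12\beta d/\theta\qquad\text{for all }Y\supseteq X\cup S\text{ and }o\in C.$$

*Proof.* Let $D_c$ be the set of locations strictly closer to $c$ than every member of $X$. It is a ball or is empty. Define
$$F(o,S)=\{x\in X:\ \text{some }c\in\mathcal V_x(X)\text{ has }o\in D_c\text{ and }D_c\cap S=\emptyset\}.$$
If $x\in X$ owns $c$ in $Y\supseteq X\cup S$, then it owns $c$ in $X$, and $D_c\cap S=\emptyset$. Thus $T(o,Y)\cap X\subseteq F(o,S)$, and it suffices to bound $|F(o,S)|$. Put
$$s=\lfloor\theta|X|/(2\beta)\rfloor,\qquad b=3\beta d/\theta.$$

*Sampling.* Take any locations $o_0,\dots,o_s$, and let $U=X\cup\{o_0,\dots,o_s\}$. For this paragraph, change the tie-breaking order so that the members of $X$ come first, in their original relative order. Suppose that $c$ witnesses $x\in F(o_i,\{o_j:j\ne i\})$. Then $o_i\notin X$, and $o_i$ occurs only once in the sequence. Moreover, $o_i$ and $x$ are the first two members of $U$ under $\prec_c$. By Lemma 1 they are adjacent. Distinct pairs $(i,x)$ give distinct edges of $H(U)$, so
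$$\sum_{i=0}^s\big|F(o_i,\{o_j:j\ne i\})\big|\le\frac d2\,(|X|+s+1).$$

Now draw the $o_i$ independently from any distribution $\mu$. By symmetry, each term has expectation at most $\frac d2(1+2\beta/\theta)\le b/2$. By Markov's inequality, a set $S'$ formed from $s$ draws satisfies
$$\sum_o\mu(o)\,|F(o,S')|\le b\tag{1}$$
with probability at least $1/2$.

*Reweighting.* Give each location mass 1, and perform $t=\lceil|X|\log_2m\rceil$ rounds. In round $i$, choose a set $S_i$ of size at most $s$ that satisfies (1) for the normalized masses. Then multiply the mass of each $o$ by $2^{|F(o,S_i)|/|X|}$.

Since $2^z\le1+z$ on $[0,1]$, the final total mass is at most $m\,e^{bt/|X|}$. Comparing the mass of one location with this total gives, for every $o$,
$$\sum_{i=1}^t|F(o,S_i)|\le|X|\log_2m+bt\log_2e\le2bt.\tag{2}$$

*Rounding.* Call $D_c$ *heavy* if it meets more than $t/2$ of the sets $S_i$. Each $S_i$ meets at most $s$ members of any disjoint family. So at most $2s$ heavy balls are pairwise disjoint. By [1], some set $S$ of size at most $2\beta s\le\theta|X|$ meets every heavy ball.

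If $x\in F(o,S)$, its witnessing ball misses $S$ and is not heavy. Hence $x\in F(o,S_i)$ for at least $t/2$ indices $i$. By (2), $|F(o,S)|\le4b$. ∎

*Proof of Theorem 2.* Let $X_0=X$. Obtain $X_1$ by applying Lemma 2 to $X_0$ with $\theta=\delta/2$. For $j\ge1$, as long as $X_j\ne\emptyset$, obtain $X_{j+1}$ by applying it to $X_j$ with $\theta=1/2$.

Then $|X_j|\le\delta2^{-j}|X|$ for $j\ge1$. So $Y=\bigcup_jX_j$ has size at most $(1+\delta)|X|$, and at most $\log_2|X|$ layers after $X_0$ are nonempty. Since $Y\supseteq X_j\cup X_{j+1}$, any location disturbs at most $24\beta d/\delta$ members of $X_0$ and at most $24\beta d$ members of each later layer. Take $\kappa_h=24\beta d$. ∎

## B Proof of Theorem 1 (Convergence)

**Lemma 3.** *The coalition of a move can compute its profit. If (S3) holds, then no move has positive profit.*

*Proof.* Suppose that the owner $y$ of $c$ in $Y$ lies outside $T(A,B)$. Then $y\in W\setminus A$, and no member of $A\cup B$ is closer to $c$ than $y$. So the move does not change the value at $c$. This proves the first claim.

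Next let $o\notin Y$. Then $o$ disturbs its own owner. If $o$ is strictly closer to $c$ than every agent, the same holds at every vertex of a shortest path from $o$ to $c$. Hence $T(o,Y)$ is connected.

Let $T_1,T_2,\dots$ be the components of $T(A,B)$ in $H(Y)$. Put $A_i=A\cap T_i$ and $B_i=\{o\in B:T(o,Y)\subseteq T_i\}$. These sets partition $A$ and $B$, and the move $(A_i,B_i)$ has the connected coalition $T_i$.

Let $c$ lie in the territory of $T_i$, and let $o\in B\setminus B_i$. Then $o$ lies outside that territory. On a shortest path from $c$ to $o$, let $q$ be the first vertex outside it. The owner $y'$ of $q$ is adjacent to the component $T_i$, so $y'\notin T(A,B)$. Thus $|y'-q|\le|o-q|$, and therefore $|y'-c|\le|o-c|$.

Since $y'\in W\setminus A_i$, the value at $c$ after $(A,B)$ is at most its value after $(A_i,B_i)$. Summing over $c$ gives $\pi(A,B)\le\sum_i\pi(A_i,B_i)\le0$. ∎

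**Lemma 4.** *Throughout the construction of a batch, the set $Z=W\setminus A^*$ satisfies*
$$G(Z)-G(Y)\ge\bar u\,\big[\,p(|B^*|-|A^*|)+\eta(|A^*|+|B^*|)\,\big].$$

*Proof.* Let $(A,B)$ be the next move. Put $W'=(W\setminus A)\cup B$ and $Z'=(Z\setminus A)\cup B$. The move has positive profit, so by induction it suffices to show that, at every $c$,
$$g_{Z'}(c)-g_Z(c)\ge g_{W'}(c)-g_W(c).$$
We have $g_W=\max(g_Z,g_{A^*})$ and $g_{W'}=\max(g_{Z'},g_{A^*})$. This gives the inequality when $g_{Z'}(c)\ge g_Z(c)$.

Suppose that $g_{Z'}(c)<g_Z(c)$. Since $Y\setminus(A\cup A^*)\subseteq Z'$, some member of $A$ is strictly closer to $c$ than every member of $Y\setminus(A\cup A^*)$. If $g_{A^*}(c)>g_{Z'}(c)$, the same is true of some member of $A^*$. An initial segment of $Y$ under $\prec_c$ would then lie in $A\cup A^*$ and meet both sets. By Lemma 1, an edge of $H(Y)$ would join $A$ to $A^*$, which contradicts $A\subseteq L$.

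Hence $g_{A^*}(c)\le g_{Z'}(c)<g_Z(c)$, and the two sides are equal. ∎

*Proof of convergence.* We first show that line 1 does not decrease $\phi$. Additions increase $G$ weakly and reduce the quadratic penalty. A removal lowers $\ln G$ by at most $1/(|X|-1)\le2/n$. Writing $z=|X|-n_0>\eta n\ge1$, it lowers the penalty by $2(2z-1)/(\eta n^2)\ge2/n$.

After line 1, changing $|X|$ by $tn$ increases the penalty by exactly $pt+2t^2/\eta$. Also $G(Y)\ge G(X)$. Assume for now that $G(X)>0$.

In Step a we have $0\le t\le3\gamma$. So $\phi$ increases by at least
$$\ln(1+\eta)-12\gamma-18\gamma^2/\eta\ \ge\ \eta\gamma/2.$$

In Step b put $t_0=(|B^*|-|A^*|)/n$. Then $|t_0|\le2\gamma$ and $t_0\le t\le t_0+\delta$. Lemma 4 gives $G(Z)\ge(1+pt_0+\eta\gamma)G(Y)$, where $|pt_0+\eta\gamma|\le9\gamma$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the potential increases by at least
$$\eta\gamma-81\gamma^2-4\delta-18\gamma^2/\eta\ \ge\ \eta\gamma/2.$$

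If $G(X)=0$, the first executed batch makes $G$ positive. When $G(Y)>0$, this follows from the same lower bounds on $G(W)$ and $G(Z)$. When $G(Y)=0$, the first profitable move triggers Step a.

Since $\phi\le\ln\mathrm{OPT}$, the algorithm stops. The penalty after line 1 is at most $2\eta$, which gives the bound in Section 3.4.

At termination, (S2) and (S3) hold by construction. At most $\eta n$ agents have degree above $d/\eta$. The set $A^*$ and its neighbors contain at most $\gamma n(1+d/\eta)\le\eta n$ agents. Hence $|L|\ge n_0-2\eta n\ge(1-5\eta)n$. The other parts of (S1) are immediate, so the final state is stable. ∎

## C Proof of Theorem 1 (Approximation Ratio)

We use weak $r$-divisions [5, Theorem 3.3] in the following form. A connected $K_h$-minor-free graph on a vertex set $U$ has subsets $R_1,R_2,\dots$ of size at most $r$ such that every vertex and every edge lies within one of them, and
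$$\sum_j|R_j\cap\partial|=O_h(|U|/\sqrt r).$$
Here $\partial$ is the set of vertices that lie in more than one $R_j$. Fix $r=O_h(\eta^{-2})$ so that this sum is at most $\eta|U|/3$.

Consider any stable state, and let $O$ be an optimal allocation. Divide $H(U)$, where $U=W\cup O$. Since $|U|\le3n$, the sum above is at most $\eta n$. Define moves by
$$A_j=(R_j\cap L)\setminus(\partial\cup O),\qquad B_j=(R_j\cap O)\setminus W,$$
and put $W_j=(W\setminus A_j)\cup B_j$. The sets $A_j$ are disjoint. All neighbors of $A_j$ in $H(U)$ lie in $R_j$, and $R_j\setminus A_j\subseteq W_j$.

**Lemma 5.** *For every $c$, we have $\sum_j\big(g_{W_j}(c)-g_W(c)\big)\ge g_O(c)-g_W(c)$.*

*Proof.* Let $w$ and $o$ be the $\prec_c$-first members of $W$ and $O$. Term $j$ is nonnegative unless $w\in A_j$, which happens for at most one $j$.

Suppose that $o\preceq_cw$. If $w\in A_j$, then $w\ne o$, and Lemma 1 gives a neighbor of $w$ in $H(U)$ that precedes it. That neighbor lies in $R_j\setminus W\subseteq W_j$. So every term is nonnegative. Any $j$ with $o\in R_j$ contributes at least $g_O(c)-g_W(c)$.

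Suppose instead that $w\prec_co$, so the right side is at most 0. If $w\in A_j$, let $z$ be the first member of $U\setminus A_j$. Then $w\prec_cz\preceq_co$. By Lemma 1, $z$ has a neighbor in $A_j$, so $z\in W_j$. The only possibly negative term is therefore at least $g_O(c)-g_W(c)$. ∎

By (S1), $|O\setminus W|\le|O\setminus L|\le|L\setminus O|+5\eta n$. We also have
$$\sum_j|B_j|\le|O\setminus W|+\eta n,\qquad\sum_j|A_j|\ge|L\setminus O|-\eta n.$$
Thus $\sum_j(|B_j|-|A_j|)\le7\eta n$ and $\sum_j(|A_j|+|B_j|)\le3n$. Lemmas 5 and 3, together with $0\le p\le4$, give
$$\mathrm{OPT}-G(W)\le\sum_j\big(G(W_j)-G(W)\big)\le\bar u\,(28\eta n+3\eta n)=31\eta\,G(Y).$$
By (S2), $\mathrm{OPT}\le(1+32\eta)G(Y)=(1+\varepsilon)G(Y)$. ∎

## D Proof of Theorem 4(i)

Reductions from communication complexity are a standard tool in local verification [8]. The extra difficulty here is that the rule chooses the allocation, and so chooses who sees which input. All implicit constants in this appendix may depend on $n$.

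### Disjointness

Fix $P\ge2$. Let $\mathcal D$ be the set of $P$-tuples of subsets of $[N]$ with empty common intersection. A *cylinder intersection* is a set of tuples defined by a conjunction of conditions, each of which ignores at least one coordinate.

Sherstov [15] proved that the nondeterministic number-on-the-forehead complexity of $\mathcal D$ is $\Omega((N/4^P)^{1/4})$. For fixed $P$, any cover of $\mathcal D$ by cylinder intersections contained in $\mathcal D$ therefore has $2^{\Omega(N^{1/4})}$ members.

The fractional cover number is smaller by a factor of at most $1+\ln|\mathcal D|\le1+PN$ [12]. By linear programming duality, there is a *hard distribution* on $\mathcal D$ under which every cylinder intersection contained in $\mathcal D$ has probability $2^{-\Omega(N^{1/4})}$.

### The environment

We first build a graph $\Gamma$ with edge lengths 1 and 3. For each $j\in\{k,\dots,n\}$, take $M$ *blocks* of width $j$. Such a block consists of $nN$ disjoint stars, indexed by $[N]\times[n]$. Each star has $j$ numbered leaves and edges of length 1. *Lane* $i$ of a block is the set of its leaves numbered $i$.

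Orient every pair of blocks. Whenever $u'\to u$, assign to each star of $u'$ a lane of $u$. Join every vertex of that star to every leaf of that lane by a *corridor* of length 3. The resulting graph is connected. We require the following property.

> **(∗)** For any set $\mathcal U$ of at most $2n$ blocks, and any $j$ stars in them with $k<j\le n$, there is a block $u\notin\mathcal U$ of width $j$ such that all blocks of $\mathcal U$ point to $u$ and the $j$ stars are assigned distinct lanes of $u$.

Make all choices independently and uniformly, as in Erdős's tournament argument [7]. Each of at least $M-2n$ candidate blocks succeeds independently with probability at least $(4n)^{-n}$. There are at most $(n^2MN+1)^{3n}$ requirements. By the union bound, (∗) can be achieved with $M=O(\log N)$.

Now $\Gamma$ has $V=O(N\log N)$ vertices and $E\le V^2$ edges. Number the vertices and the edges from 1, and put $\Lambda=10V(4E+2)$. Represent vertex $a$ by the row $\{(x,2a,0):0\le x\le4E+2\}$.

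For edge $e$, with ends $a,a'$ and length $\ell$, let $y_e=\Lambda\ell/2+a+a'-3$. Represent it by the path of straight segments through
$$(4e,2a,0),\ (4e,2a,2),\ (4e,y_e,2),\ (4e+2,y_e,2),\ (4e+2,2a',2),\ (4e+2,2a',0).$$
This path has length $\Lambda\ell$. The rows and paths form an induced subgraph of $\mathbb Z^2\times\{0,1,2\}$ with $m=O(VE^2)=O((N\log N)^5)$ locations.

Contracting the rows gives a subdivision of $\Gamma$. From now on we measure distances in units of $\Lambda$. The rows have total length $0.1$, so each true distance exceeds the corresponding distance in $\Gamma$ by an amount between 0 and $0.1$.

Choose one *target* in the row of each leaf. Let $g$ equal 1 up to distance $1.1$ and 0 beyond. A location in the row of a star's center covers all targets of that star. No location covers targets of two stars, since distinct stars are at distance at least 3.

**Lemma 6.** *Suppose that an allocation covers targets of exactly $j>k$ stars. Then some block $u$ of width $j$ has no covered target, and each agent owns targets of at most one lane of $u$.*

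*Proof.* For each agent, choose an edge of $\Gamma$ that contains its image under the contraction. Let $\mathcal U$ consist of the blocks containing the ends of these edges. Each of the $j$ stars contains such an end. Take $u$ from (∗).

A path from an agent to $u$ must pass through an end of the agent's edge and then traverse a full corridor. So no target of $u$ is covered.

Let $c$ be a target of $u$. Its lane is assigned to one of the $j$ stars, so some agent is within distance $1.1+3.1=4.2$ of $c$. A shortest path in $\Gamma$ from the owner of $c$ to the leaf of $c$ thus has length at most $4.2$. It reaches an end $z$ of the owner's edge within distance $1.2$, and then uses exactly one corridor. That corridor enters $u$ in the lane assigned to the star of $z$. Changing lanes would cost 2 more, so $c$ lies in that lane.

Finally, the ends of an agent's edge that lie within distance $1.2$ of the agent along that edge all belong to one star. Hence each agent owns targets of at most one lane. ∎

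### The weights

A block of width $j>k$ receives an *input* $(I_J)$, consisting of one subset of $[N]$ for each $k$-element set $J\subseteq[j]$. In star $(\ell,a)$, the target of lane $i$ has weight 1 exactly when
$$\ell\in I_J\quad\text{for every }J\not\ni i.$$
All targets in blocks of width $k$ have weight 1. All remaining weights are 0. This has four consequences.

- The weights on the lanes in $J$ do not depend on $I_J$.
- If an input is disjoint, every star of its block has weight at most $k$. Indeed, $\ell\notin I_J$ for some $J$, and then only lanes in $J$ carry weight.
- If an input of width $j$ is not disjoint, then $n$ stars have weight $j$, so $\mathrm{OPT}\ge nj$.
- The blocks of width $k$ always give $\mathrm{OPT}\ge nk$.

### The contradiction

Suppose that a $k$-rule has ratio $\rho<n/k$. Draw the inputs independently from the hard distributions, with $P=\binom jk$ for blocks of width $j$. Fix any state. Let $j$ now be the number of stars in which its allocation $Y$ covers a target. Then $G(Y)\le jk$.

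If $j\le k$, then $\rho\,G(Y)<nk\le\mathrm{OPT}$, so the state is never stable.

If $j>k$, take $u$ from Lemma 6 and fix the inputs of all other blocks. Let $\mathcal A$ be the set of all inputs for $u$, disjoint or not, that make the state stable. Each coalition sees at most $k$ lanes of $u$, so its test ignores some coordinate $I_J$. Thus $\mathcal A$ is a cylinder intersection.

No target of $u$ is covered, so $G(Y)\le jk$ for every input of $u$. A non-disjoint input would give $\mathrm{OPT}\ge nj>\rho\,G(Y)$. Hence $\mathcal A\subseteq\mathcal D$, and the state is stable with probability $2^{-\Omega(N^{1/4})}$.

There are at most $m^n\,2^{m^{1/21}+1}$ states. This number is $2^{o(N^{1/4})}$, because $m=O((N\log N)^5)$ and $5/21<1/4$. For large $N$, the union bound therefore gives weights for which no state is stable. This contradicts the definition of the ratio. ∎
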